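# Asynchronous Greedy Coordinate Descent with Nearly Optimal Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asynchronous greedy coordinate descent algorithm (Asy-GCD) of You et al. for smooth convex minimization over a box, with $N$ variables in $n$ blocks. Their theorem allows staleness $O(n^{1/4})$. In the first part, we prove linear convergence with the same step size for staleness up to order $nL_{\max}/L_B$, where $L_B$ measures the coupling between blocks. This threshold can be linear in $n$, and it is optimal for every positive definite Hessian and every partition. Inconsistent reads chosen adversarially from the whole past cost at most a logarithmic factor. We also show that the published contraction factor is incorrect, and we replace it by rates whose dependence on the error bound constant is linear instead of quadratic. In the second part, we remove the randomness assumption for kernel SVM and prove that the thread-bound solver converges linearly on every fair execution.

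## 1 Introduction

Greedy coordinate descent is a standard way to train kernel machines, and asynchronous execution lets it use many cores without idle time. You et al. [1] combined the two. Each worker takes a block of variables, finds the most promising coordinate using a possibly stale gradient, and updates it. With step size $1/(3L_{\max})$ and error bound constant $\kappa$, their Theorem 2 asserts that

$$
T(T+1)\le \frac{\sqrt n L_{\max}}{4\mathrm eL_{\rm res}}\quad\Longrightarrow\quad \mathbb Ef(x_k)-f^*\le\Big(1-\frac{2b_0L_{\max}}{L\kappa^2n}\Big)^k(f(x_0)-f^*).\tag{1}
$$

Here $T$ bounds the staleness, and $b_0\le 1/2$ is an explicit constant.

In this paper we determine how much staleness the algorithm can tolerate. The difficulty is that the greedy coordinates depend on the past, and the updates that a worker misses may be chosen after their values are known. We handle both with a maximal inequality over all subsets of the recent updates. It holds for general smooth convex functions and does not depend on the block size.

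The rate in (1) also needs repair. We give two counterexamples to it. We then prove correct rates for the selection rule of [1], and for the GS-q rule, whose analysis [1] left as a possible extension.

Section 2 reviews earlier work. Section 3 states the convergence theorem and the lower bounds. Section 4 treats kernel SVM. All proofs are in the appendix.

## 2 Related Work

**Coordinate Descent.** Randomized coordinate descent with separable constraints is analyzed in [15]. The equivalence of error bounds and quadratic growth, of which we use one direction, can be found in [16].

**Greedy Coordinate Descent.** Asymptotic linear convergence of the serial method goes back to [10]. The GS-r and GS-q rules are studied in [11]. Nutini et al. [12] measured the advantage of greedy selection in the 1-norm and observed that a single GS-r step can make little progress. Composite problems are studied in [13], and greedy selection inside a random group in [14].

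Apart from [1], the closest work is that of Scherrer et al. [9]. They prove a sublinear rate for a *synchronous* block-greedy method. Our mixed norms are theirs, and $L_B$ is the nonquadratic form of their block spectral radius.

**Asynchronous Parallel Optimization Algorithms.** The following results concern random selection, which is the case $n=N$.

- Liu and Wright [2] allow $T=O(n^{1/4})$. Cheung, Cole and Tao [3] reach order $\sqrt nL_{\max}/L_{\rm res}$, which is optimal in terms of these parameters [4]. With a variant of $L_{\rm res}$, they also let a read depend on the coordinate just drawn, which our Section 3 does not.
- Lian et al. [5] go beyond $\sqrt n$ for unconstrained problems whose restricted Lipschitz constants stay bounded.
- For unit-diagonal positive definite linear systems, Avron et al. [6] and Carson and Ma [7] give conditions involving $n$ divided by the largest absolute row sum. Their schedules are independent of the sampled coordinates.

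Coleman [8] treats residual-weighted sampling for linear systems, with consistent reads fixed in advance.

As in [3], we charge delay errors to earlier progress. Our Lemma 2 is a nonquadratic relative of [7, Lemma 2]. The maximal inequality uses the perceptron argument [17], the enumeration of mistake patterns from [18], and a decomposition over scales in the spirit of [19].

## 3 Asynchronous Greedy Coordinate Descent

The problem is $\min_{x\in\Omega}f(x)$, where $f:\mathbb R^N\to\mathbb R$ is convex and $\Omega=\prod_i\Omega_i$ is a product of closed intervals.

**Notation:** The solution set is $S\ne\emptyset$, the optimal value is $f^*$, and $\Delta_0=f(x_0)-f^*$. The gradient is constant on $S$, and we call its value $g^*$. The coordinates are partitioned into blocks $B_1,\dots,B_n$. Besides the Euclidean norm $\|\cdot\|$, we use the dual pair

$$
\|v\|_{1,2}^2=\sum_b\|v_{B_b}\|_1^2,\qquad \|g\|_{\infty,2}^2=\sum_b\|g_{B_b}\|_\infty^2 .
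$$

Let $D(x)$ be the distance from $x$ to $S$ in $\|\cdot\|_{1,2}$. A vector is *transversal* if it has at most one nonzero entry in each block.

Given $x\in\Omega$ and a gradient estimate $\hat g$, the step and the score of coordinate $i$ are

$$
p_i=\mathcal P_{\Omega_i}(x_i-\gamma\hat g_i)-x_i,\qquad
G_i=\begin{cases}p_i^2/(2\gamma)&\text{(GS-r)},\\ -\hat g_ip_i-p_i^2/(2\gamma)&\text{(GS-q)}.\end{cases}
$$

> **Algorithm 1** (Asy-GCD). Input: $x_0\in\Omega$, $\gamma>0$, $\theta\in(0,1]$. For $k=0,1,\dots$:
> 1. Draw $b_k$ uniformly from $\{1,\dots,n\}$.
> 2. Using $x=x_k$ and $\hat g=\nabla f(\hat x_k)$, pick $i_k\in B_{b_k}$ with $G_{i_k}\ge\theta\max_{i\in B_{b_k}}G_i$.
> 3. Set $d_k=p_{i_k}$ and $x_{k+1}=x_k+d_ke_{i_k}$.

The rule of [1] ranks coordinates by the length of the projected step of size 1. Since $|p_i|$ is nondecreasing in $\gamma$ and $|p_i|/\gamma$ is nonincreasing, it is GS-r with $\theta=\min(\gamma,1/\gamma)^2$. For the Gaussian kernel and $\gamma=1/3$ this gives $\theta=1/9$. Without constraints, the rule of [1] is also GS-q with $\theta=1$.

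**Assumption 1.**

1. **(Bounded Delay)** $\hat x_k=x_k-\sum_{j\in J(k)}d_je_{i_j}$, where $J(k)\subset\{k-T,\dots,k-1\}\cap\mathbb Z_{\ge0}$ and $T\ge1$.
2. **(Blocks)** Every block has $m=N/n$ coordinates.
3. **(Lipschitzian Gradient)** $\nabla f$ is $L$-Lipschitz. Let $L_{\max}>0$, $L_{\rm res}$ and $L_B$ be the least constants such that, for all $x\in\mathbb R^N$, all $i$ and $t$, and all transversal $v$,
$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L_{\max}|t|,\qquad \|\nabla f(x+te_i)-\nabla f(x)\|\le L_{\rm res}|t|,$$
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac{L_B}2\|v\|^2 .$$
Then $L_{\max}\le L_B\le\min\{L,\sqrt nL_{\rm res}\}$.
4. **(Global Error Bound)** For all $x\in\Omega$, $\|x-\mathcal P_S(x)\|\le\kappa\|x-\mathcal P_\Omega(x-\nabla f(x)/(3L_{\max}))\|$.
5. **(Independence)** There is a filtration $(\mathcal F_k)$ such that $J(k)$ is $\mathcal F_k$-measurable, $b_k$ is independent of $\mathcal F_k$, and $b_k,i_k$ are $\mathcal F_{k+1}$-measurable.

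These are the assumptions of [1], with two conventions made explicit. The constants apply on all of $\mathbb R^N$, because $\hat x_k$ may leave $\Omega$. The set $J(k)$ may depend on the entire past, but not on $b_k$.

We say that delays are *fixed at issue* if $\{j\in J(k)\}\in\mathcal F_{j+1}$ for all $j<k$. This covers deterministic schedules, and write latencies that depend on the update being written.

Item 4 is used only through the growth condition

$$f(x)-f^*\ge\tfrac\mu2D(x)^2\qquad(x\in\Omega).\tag{2}$$

By Lemma 1, it holds with $\mu=3L_{\max}/(2\kappa m)$. Any larger valid $\mu$ may be used below. Define

$$
a=\frac{TL_B}n,\qquad
\chi=\begin{cases}1&\text{for delays fixed at issue},\\ \min\{L_B/L_{\max},\ 2000\lceil\log_22T\rceil\}&\text{otherwise},\end{cases}
$$

$$
\Gamma^2=\min\Big\{\frac{T^2L_{\rm res}^2}n,\ 8\chi a(L_{\max}+2a)\Big\},\qquad K=\frac n{\gamma\mu},\qquad \rho(A)=1-\frac1{2A/\theta+4T}.
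$$

**Theorem 2** (Convergence). *Let Assumption 1 hold and let $\gamma\le1/(3\max\{L_{\max},\Gamma\})$. In particular, $\gamma=1/(3L_{\max})$ is allowed whenever*

$$T\le\max\Big\{\frac{\sqrt nL_{\max}}{L_{\rm res}},\ \frac{nL_{\max}}{10\chi L_B}\Big\}.\tag{3}$$

*(a) For GS-q, with $\rho=\rho(A_q)$ and $A_q=2N+6K$,*
$$\mathbb Ef(x_k)-f^*\le\rho^k\Delta_0 .$$

*(b) For GS-r, with $\rho=\rho(A_r)$ and $A_r=100N^2+10K$,*
$$\mathbb ED(x_k)^2\le\tfrac94(\gamma+\mu^{-1})\rho^k\Delta_0,\qquad \mathbb Ef(x_k)-f^*\le\rho^k\Delta_0+\tfrac12\|g^*\|_\infty\sqrt{\gamma\rho^k\Delta_0}.$$

*(c) For GS-r, the $N^2$ term is transient. Almost surely,*
$$\limsup_k\,(f(x_k)-f^*)^{1/k}\le\rho\big(10(2\gamma LN+K+n)\big).$$
*The term $2\gamma LN$ can be deleted if $S=\{x^*\}$ and $g_i^*\ne0$ whenever $x_i^*$ is an endpoint of $\Omega_i$.*

Condition (3) is always weaker than the condition in (1). If $L_B=O(L_{\max})$, it permits $T=\Theta(n)$ for all reads allowed by Assumption 1. The corresponding bounds are $O(n^{1/4})$ in [1] and, for random selection, $O(n^{1/2})$ in [3].

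To see the size of the constants, take the covtype values reported in [1], $L_{\max}=1$ and $L_{\rm res}\approx3.5$, and let $T=20$. Then (1) requires $n\ge2.5\times10^8$ blocks, far more than the number of samples. Condition (3) holds for $n\ge4900$.

For the rates, take $\gamma=1/(3L_{\max})$ and $\theta$ constant, so that $K\le2N\kappa$. The number of updates needed to halve the error bound is as follows.

| Rule | Updates |
|---|---|
| GS-q | $O(N+nL_{\max}/\mu)$, at most $O(N(1+\kappa))$ |
| GS-r, from the first iteration | $O(N^2+nL_{\max}/\mu)$ |
| GS-r, asymptotically | $O(NL/L_{\max}+nL_{\max}/\mu)$, at most $O(N(L/L_{\max}+\kappa))$ |

Replacing $n$ by $N$ in (1) would give order $N\kappa^2L/L_{\max}$. The benefit of greedy selection is contained in $\mu$, whose best value lies between $\mu_2/m$ and $\mu_2$, where $\mu_2$ is the Euclidean growth constant.

**Theorem 3** (Lower bounds).

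*(a) Let $f(x)=\frac12x^\top Qx$ with any $Q\succ0$, and fix any partition and any $T$. There are a box, a starting point and deterministic consistent reads such that, for both rules and every $\gamma>0$,*
$$\mathbb Ef(x_{t(T+1)})-f^*\ge\frac\mu2\max\Big\{\Big|1-\frac{\gamma(T+1)L_B}n\Big|,\ \frac{L_B-\mu}{L_B+\mu}\Big\}^{2t},$$
*where $\mu$ is the best constant in (2).*

*(b) For every $\kappa\ge3$ and $N\ge2$, there is an unconstrained problem with $L=L_{\max}=1$ on which both rules, with $\gamma=1/3$ and no delay, satisfy $f(x_k)-f^*\ge(1-1/\kappa)^{2k/(N-1)}\Delta_0$.*

*(c) For every $m\ge2$, $n$ and $k$, there is a problem with $L=L_{\max}=1$ and $\kappa=3$ on which the rule of [1], with $\gamma=1/3$ and no delay, satisfies $f(x_k)-f^*\ge\Delta_0/2$. The same holds for exact GS-r.*

By (a), the step $1/(3L_{\max})$ diverges once $T+1>6nL_{\max}/L_B$. So (3) is optimal up to a constant for delays fixed at issue, and up to $O(\log T)$ in general. Moreover, when $L_B\ge2\mu$, no constant step size avoids a cost of $\Omega(TL_B/\mu)$ updates per halving. The largest step in Theorem 2 gives $K\le3(nL_{\max}+4\chi TL_B)/\mu$, whose delay term matches this up to $\chi$.

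Part (b) shows that the order $N\kappa$ is optimal at this step size. It also contradicts (1) for $\kappa=3$ and $m\ge12$. In that example $b_0\ge1/3$, while $(2/3)^{2/(N-1)}>1-2/(27n)$. The error in [1] occurs after its display (19), where $1/N$ is replaced by $1/n$ in a negative term.

Part (c) shows that restoring $1/N$ is not enough. For GS-r, no bound $C\rho^k\Delta_0$ on the objective gap can have $C$ and $\rho<1$ determined by the constants in Assumption 1. This is why $g^*$ appears in Theorem 2(b).

## 4 Application to Multi-core Kernel SVM

The dual SVM problem has $f(x)=\frac12x^\top Qx-\mathbf 1^\top x$ and $\Omega=[0,C]^N$. Here $Q_{ij}$ is the product of two labels and a kernel value. The problem satisfies a global error bound [20].

The solver in [1] differs from Algorithm 1 in its schedule. Each thread owns one block, so blocks are not drawn at random. The gradient is maintained entry by entry, so different entries can miss different updates.

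Number the updates in the order in which their steps are computed. Call an execution *$(T,\beta)$-fair* if:

- any $T$ consecutive updates visit each block at least once and at most $\beta$ times;
- each gradient entry that is read misses only some of the previous $T$ updates.

No independence is assumed.

**Theorem 4** (Every execution). *Suppose the kernel is positive semidefinite and nonnegative, as the Gaussian kernel is, and let $\gamma\le1/(4\beta L_B)$. On every $(T,\beta)$-fair execution, the bounds of Theorem 2(a,b) hold at $k=tT$ without expectations, with $\rho^k$ replaced by*
$$\big(1-\theta n/(8A)\big)^t,\qquad A=A_q\text{ or }A_r\text{ respectively.}$$

For threads of comparable speed, $\beta=O(1)$. With the largest allowed step, exact GS-q then needs $O\big(\frac Nn(1+\kappa L_B/L_{\max})\big)$ updates per thread for each halving. This bound scales as $1/n$ as long as $L_B=O(L_{\max})$. The regime here is $T\ge n$, which (1) never permits.

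For the Gaussian kernel, $L_B\le1+(n-1)\epsilon$ if all kernel values between different blocks are at most $\epsilon$ [9]. This supports the k-means partition used in [1].

The order $1/L_B$ of the step is necessary. Take $n\ge2$ identical samples, one per thread, so that $Q=\mathbf 1\mathbf 1^\top$ and $L_B=n$. Suppose all threads read before any of them writes, and $2/L_B\le\gamma\le C$. Then successive rounds alternate between $0$ and $\gamma\mathbf 1$ forever. For $C\ge1$ this includes the unit step used in the solver of [1].

**Conclusions.** The staleness that Asy-GCD tolerates is governed by $nL_{\max}/L_B$. We have not determined whether the logarithm is needed for reads chosen in hindsight, or the best global rate for GS-r at a given ratio $L/L_{\max}$.

## A Appendix

**Definition 1.** The *remainder* of $f$ at $z$ is $\phi(v)=f(z+v)-f(z)-\langle\nabla f(z),v\rangle$. It is convex and nonnegative, and it has the same smoothness constants as $f$. Its conjugate is $\phi^*(g)=\sup_v\{\langle g,v\rangle-\phi(v)\}$.

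Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Each iterate takes finitely many values, so integrability is never an issue. For every $\mathcal F_k$-measurable vector $g$,

$$\mathbb E_k\,g_{i_k}^2\le\|g\|_{\infty,2}^2/n.\tag{4}$$

**Lemma 1.** *Every remainder satisfies*

$$|\nabla_i\phi|^2\le2L_{\max}\phi,\qquad\|\nabla\phi\|_{\infty,2}^2\le2L_B\phi,\qquad\|\nabla\phi\|^2\le2L\phi,\tag{5}$$

$$\phi(v)\le\tfrac{L_{\max}}2\|v\|_1^2,\qquad\phi(v)\le\tfrac{L_B}2\|v\|_{1,2}^2.\tag{6}$$

*Moreover, (2) holds with $\mu=3L_{\max}/(2\kappa m)$.*

*Proof.* For transversal $w$ we have $0\le\phi(v)+\langle\nabla\phi(v),w\rangle+\frac{L_B}2\|w\|^2$. Minimizing over $w$ gives the middle bound in (5). The other two follow in the same way.

In each block where $v\ne0$, choose $i$ with probability $|v_i|/\|v_{B_b}\|_1$ and give it the value $\operatorname{sign}(v_i)\|v_{B_b}\|_1$. The result is transversal, has mean $v$, and has Euclidean norm $\|v\|_{1,2}$. Jensen's inequality gives the second bound in (6). Treating all coordinates as one block gives the first.

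For (2), let $\gamma_0=1/(3L_{\max})$ and $t=\kappa\gamma_0$. Let $y$ minimize $f(y)+\|y-x\|^2/(2t)$ over $\Omega$, and put $w=(x-y)/t$. By optimality,
$$y=\mathcal P_\Omega(y-\gamma_0\nabla f(y)+\gamma_0w),\qquad f(x)-f(y)\ge\|x-y\|^2/t.$$
Nonexpansiveness and the error bound give $\|y-\mathcal P_S(y)\|\le\kappa\gamma_0\|w\|=\|x-y\|$. Hence
$$f(x)-f^*\ge\|x-\mathcal P_S(x)\|^2/(4t)\ge D(x)^2/(4tm).\qquad\square$$

In Lemmas 2–4 we fix a window of at most $T$ consecutive iterations and condition on the $\sigma$-field at its start. The index $j$ ranges over the window, and $\phi$ is the remainder at its first iterate.

**Lemma 2.** *If each $t_j$ is bounded and $\mathcal F_{j+1}$-measurable, then*
$$\mathbb E\phi\Big(\sum_jt_je_{i_j}\Big)\le(L_{\max}+2a)\sum_j\mathbb Et_j^2.$$

*Proof.* Let $y_j=\sum_{l<j}t_le_{i_l}$ and $s=\sum_j\mathbb Et_j^2$. Let $\alpha$ be the largest expected value of $\phi$ over all partial sums, including the full sum. We have
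$$\phi(y_{j+1})\le\phi(y_j)+|\nabla_{i_j}\phi(y_j)||t_j|+\tfrac{L_{\max}}2t_j^2 .$$
By (4) and (5), $\mathbb E|\nabla_{i_j}\phi(y_j)|^2\le2L_B\alpha/n$. Summing and applying Cauchy–Schwarz,
$$\alpha\le\sqrt{2a\alpha s}+\tfrac12L_{\max}s\le\tfrac12\alpha+as+\tfrac12L_{\max}s.\qquad\square$$

The next lemma applies to vectors $g$ chosen after the whole window has been seen.

**Lemma 3.** *Let $L_{\max}=1$, $\sigma>0$ and $0<\delta\le1$. Let $I$ be a random subset of the window with $\{j\in I\}\in\mathcal F_{j+1}$. There is a random variable $Z\ge0$ with $\mathbb EZ\le2\delta\,\mathbb E|I|$ such that, simultaneously for all $g\in\mathbb R^N$,*
$$\#\{j\in I:|g_{i_j}|\ge2\sigma\}\le Z+2\big(1+6a+\ln(1/\delta)\big)\frac{\phi^*(g)}{\sigma^2}.$$

*Proof.* For a sequence $\zeta$ with entries in $\{0,\pm1\}$, let $|\zeta|$ be its number of nonzero entries. Define
$$y_j(\zeta)=\sigma\sum_{l<j}\zeta_le_{i_l},\qquad X_j(\zeta)=\mathbf 1\{|\nabla_{i_j}\phi(y_j(\zeta))|\ge\sigma\},\qquad\pi_j(\zeta)=\frac{2L_B\phi(y_j(\zeta))}{n\sigma^2}.$$
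These depend on $\zeta$ only through its entries before $j$. For fixed $\zeta$, (4), (5) and Markov's inequality give $\mathbb E_jX_j\le\pi_j$. Hence $\mathbb E_j\exp(X_j-2\pi_j)\le1$. Put
$$W_t=\sum_\zeta\delta^{|\zeta|}\exp\Big(\sum_{j\le t}\big(X_j(\zeta)-2\pi_j(\zeta)\big)\Big),$$
where the sum is over sequences indexed up to $t$ and supported in $I$.

Summing over the last entry contributes a factor $1+2\delta$ if $t\in I$, and a factor 1 otherwise. Thus $(1+2\delta)^{-\#\{j\in I:\,j\le t\}}W_t$ is a supermartingale starting from 1. Let $Z=\ln W_t$ at the last index of the window. Jensen's inequality gives $\mathbb EZ\le2\delta\,\mathbb E|I|$. The term $\zeta=0$ equals 1, so $Z\ge0$.

Now fix an outcome and a vector $g$, and build $\zeta$ in order. Set $\zeta_j=\operatorname{sign}g_{i_j}$ if $j\in I$, $|g_{i_j}|\ge2\sigma$ and $X_j(\zeta)=0$. Otherwise set $\zeta_j=0$.

Each nonzero entry raises $\langle g,y_j\rangle$ by at least $2\sigma^2$ and raises $\phi(y_j)$ by at most $\frac32\sigma^2$. Therefore
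$$\phi^*(g)\ge\tfrac12|\zeta|\sigma^2,\qquad\sum_j2\pi_j(\zeta)\le6a|\zeta|.$$
Keeping only this $\zeta$ in $W_t$ gives $\sum_jX_j(\zeta)\le Z+(6a+\ln(1/\delta))|\zeta|$. The count in the statement is at most $|\zeta|+\sum_jX_j(\zeta)$, which proves the claim. $\square$

**Lemma 4** (Maximal inequality). *Let $v_J=\sum_{j\in J}d_je_{i_j}$ for subsets $J$ of the window. Let $s=\sum_j\mathbb Ed_j^2$ and $\nu=\lceil\log_22T\rceil$. Then*
$$\mathbb E\max_J\phi(v_J)\le\min\{L_B/L_{\max},\,2000\nu\}\,(L_{\max}+2a)\,s.$$

*Proof.* Let $w=\sum_j|d_j|e_{b_j}\in\mathbb R^n$. By (6), $\phi(v_J)\le\frac{L_B}2\|w\|^2$ for every $J$. Apply the proof of Lemma 2 to $\frac12\|\cdot\|^2$ on $\mathbb R^n$, with singleton blocks. It gives $\frac12\mathbb E\|w\|^2\le(1+2T/n)s$. So the expected maximum is at most $(L_B+2a)s$, which implies the first bound.

For the second, rescale $\phi$ so that $L_{\max}=1$, and put $H=48\nu(1+2a)$. For $l\in\mathbb Z$ let $I_l=\{j:2^{l-1}<|d_j|\le2^l\}$. For each integer $t\ge0$, apply Lemma 3 to $I_l$ with $\sigma_t=H2^{l+t}$ and $\delta=4^{-t}$. Call the resulting variable $Z_{l,t}$.

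Every $x\ge0$ satisfies $x\le2\sigma_0+\sum_{t\ge0}2\sigma_t\mathbf 1\{x\ge2\sigma_t\}$. Hence, for all $g$,
$$\sum_{j\in I_l}|g_{i_j}d_j|\le Y_l+\frac{4\phi^*(g)}H\sum_{t\ge0}2^{-t}(1+6a+t\ln4)\le Y_l+\frac{\phi^*(g)}{2\nu},$$
where
$$Y_l=2H4^l\Big(|I_l|+\sum_{t\ge0}2^tZ_{l,t}\Big)\ge0,\qquad \mathbb EY_l\le10H4^l\,\mathbb E|I_l|\le40H\,\mathbb E\sum_{j\in I_l}d_j^2.$$

Let $d_*=\max_j|d_j|$, which we may assume positive. Use the bound above on the level containing $d_*$ and on the $\nu-1$ levels below it. All remaining steps have length at most $d_*/T$. Coordinate smoothness gives $\phi^*(g)\ge\frac12\|g\|_\infty^2$, so together they contribute at most $\|g\|_\infty d_*\le\frac12\phi^*(g)+d_*^2$. In total,
$$\sum_j|g_{i_j}d_j|\le\phi^*(g)+d_*^2+\sum_lY_l.$$
For $g=\nabla\phi(v_J)$ we have $\phi(v_J)=\langle g,v_J\rangle-\phi^*(g)$. So $\max_J\phi(v_J)\le d_*^2+\sum_lY_l$, whose mean is at most $(1+40H)s\le2000\nu(1+2a)s$. $\square$

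**Lemma 5.** *Let $\xi_k=\nabla f(x_k)-\nabla f(\hat x_k)$, $\varepsilon_k=\|\xi_k\|_{\infty,2}^2/n$ and $k'=\max(k-T,0)$. Then*
$$\mathbb E_{k'}\varepsilon_k\le\frac{\Gamma^2}T\sum_{j=k'}^{k-1}\mathbb E_{k'}d_j^2.$$

*Proof.* The inequality $\|\xi_k\|\le L_{\rm res}\sum_{j=k'}^{k-1}|d_j|$ gives the first expression in $\Gamma^2$.

For the second, let $\phi$ be the remainder at $x_{k'}$. Then $\xi_k=\nabla\phi(x_k-x_{k'})-\nabla\phi(\hat x_k-x_{k'})$, so by (5)
$$\|\xi_k\|_{\infty,2}^2\le4L_B\big(\phi(x_k-x_{k'})+\phi(\hat x_k-x_{k'})\big).$$
Both arguments are subset sums of the window. Apply Lemma 2 if delays are fixed at issue, and Lemma 4 otherwise. $\square$

We next choose a potential. By Theorem 3(c), the objective gap cannot serve for GS-r.

**Definition 2.** For GS-q let $V=f-f^*$. For GS-r, fix $x^*\in S$ and write
$$f(x)-f^*=h(x)+\sum_ic_ir_i(x),\qquad c_i=|g_i^*|,\qquad r_i(x)=\operatorname{sign}(g_i^*)(x_i-x_i^*).$$
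Here $h(x)$ is the remainder at $x^*$ evaluated at $x-x^*$. If $c_i>0$, then $x_i^*$ is an endpoint of $\Omega_i$ and $r_i\ge0$ on $\Omega$. With $\lambda=2/\sqrt\gamma$, put
$$F_w=h+\sum_i\min(c_i,\lambda w)\,r_i\qquad(w>0).$$
This function differs from $f$ by an affine function. It vanishes on $S$ and is positive on $\Omega\setminus S$. On $\Omega$, $F_w$ is nondecreasing in $w$ and $F_w/w$ is nonincreasing.

So for $x\in\Omega\setminus S$ there is a unique $u=u(x)>0$ with $F_u(x)=u^2$. Set $u=0$ on $S$, and let $V=u^2$. Then $V\le f-f^*$, and $F_w(x)\le u(x)w$ for $w\ge u(x)$.

**Lemma 6.** *Let $\gamma\le1/(3L_{\max})$, $x\in\Omega$, $\hat g\in\mathbb R^N$ and $\xi=\nabla f(x)-\hat g$. Put $\bar G=\sum_b\max_{i\in B_b}G_i$. For either rule, $G_i\ge p_i^2/(2\gamma)$ and*

$$V(x+p_ie_i)\le V(x)-G_i+\gamma\xi_i^2,\tag{7}$$

$$V(x)\le\frac An\big(\bar G+\gamma\|\xi\|_{\infty,2}^2\big),\tag{8}$$

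*with $A=A_q$ or $A=A_r$ respectively. For GS-r we also have*

$$D^2\le\tfrac94(\gamma+\mu^{-1})V,\qquad f-f^*\le V+\tfrac12\|g^*\|_\infty\sqrt{\gamma V}.\tag{9}$$

*Finally, for GS-r there is $u_0>0$ such that, if $u(x)<u_0$ and all $r_i(x)=0$, then (8) holds with the value of $A$ appearing in Theorem 2(c).*

*Proof.* Whenever $x_i+v_i\in\Omega_i$, the projection satisfies $(\hat g_i+p_i/\gamma)(v_i-p_i)\ge0$. That is,

$$-\hat g_iv_i\le(-\hat g_ip_i-p_i^2/\gamma)+p_iv_i/\gamma.\tag{10}$$

Taking $v_i=0$ gives $\hat g_ip_i\le-p_i^2/\gamma$, and hence $G_i\ge p_i^2/(2\gamma)$. From now on, let $x+v\in S$ with $\|v\|_{1,2}=D(x)$.

*GS-q.* Coordinate smoothness gives
$$f(x+p_ie_i)-f(x)\le-G_i-p_i^2/(3\gamma)+|\xi_ip_i|,$$
which implies (7). By convexity, (10) and (2),
$$V\le-\langle\hat g+\xi,v\rangle\le m\bar G+\Big(\sqrt{2\bar G/\gamma}+\|\xi\|_{\infty,2}\Big)\sqrt{2V/\mu}\le m\bar G+\frac V2+\frac3{\gamma\mu}\big(\bar G+\gamma\|\xi\|_{\infty,2}^2\big).$$
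This is (8) with $A=2N+6K$.

*GS-r, capped coordinates.* Let $u=u(x)$, and let $w\ge u$ be positive. Call $i$ *capped* if $c_i>\lambda w$. Reflecting coordinates if necessary, assume $g^*\ge0$.

Since $F_w(x)\le w^2$, the capped coordinates satisfy $\sum r_i\le w/\lambda$. By (5), $|\nabla_ih(x)|\le\lambda w/2$ for every $i$. So for capped $i$,

$$\nabla_if(x)\ge\nabla_iF_w(x)\ge\lambda w/2\ge2r_i/\gamma.\tag{11}$$

For every other $i$ we have $\nabla_iF_w=\nabla_if$.

*GS-r, proof of (7).* We claim that $\nabla_iF_w(x)p_i\le-p_i^2/\gamma+|\xi_ip_i|$. If $i$ is not capped, or if $p_i\ge0$, the left side is at most $\nabla_if(x)p_i$, and the claim follows. If $i$ is capped and $p_i<0$, then $|p_i|\le r_i$ and (11) applies.

Thus, for $x'=x+p_ie_i$,
$$F_w(x')-F_w(x)\le E:=-\frac{5p_i^2}{6\gamma}+|\xi_ip_i|.$$
Let $u'=u(x')$. There are three cases.

- If $u=u'=0$, any $w>0$ gives $0\le E$.
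- If $u>0$ and $u'\le u$, then $u'^2\le F_u(x')\le u^2+E$.
- If $u'>u$, then $u'^2=F_{u'}(x')\le uu'+E$, so $u'^2\le u^2+2E$.

Both $E$ and $2E$ are at most $-p_i^2/(2\gamma)+\gamma\xi_i^2$. This proves (7).

*GS-r, proof of (9).* The remaining claims are trivial for $u=0$, so take $w=u>0$. Obtain $y$ from $x$ by moving every capped coordinate to $x_i^*$, and let $\ell=\|x-y\|_1\le u/\lambda$. By (6) and (11),
$$f(y)-f^*=F_u(y)\le u^2-\tfrac12\lambda u\ell+\tfrac12L_{\max}\ell^2\le u^2.$$
Hence $D(x)\le u/\lambda+u\sqrt{2/\mu}\le\frac32u\sqrt{\gamma+\mu^{-1}}$. Also $f(x)-f^*\le F_u(x)+\|g^*\|_\infty\ell$. This proves (9).

*GS-r, proof of (8).* Let $\tilde p$ be the vector of steps computed from the exact gradient. Then $\|\tilde p\|_{\infty,2}\le\sqrt{2\gamma\bar G}+\gamma\|\xi\|_{\infty,2}$. By (11), $\tilde p$ is also the vector of steps computed from $\bar g=\nabla F_u(x)$. Convexity of $F_u$ and (10) give
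$$u^2\le\Sigma+\|\tilde p\|_{\infty,2}D(x)/\gamma,\qquad\Sigma=\sum_i(-\bar g_i\tilde p_i-\tilde p_i^2/\gamma).$$
Suppose that $\Sigma\le u\sqrt{M/(n\gamma)}\,\|\tilde p\|_{\infty,2}$ for some $M\ge0$. Then (9) yields
$$u^2\le\Big(\sqrt M+\tfrac32\sqrt{K+n}\Big)^2\frac{\|\tilde p\|_{\infty,2}^2}{n\gamma}\le\frac{13}4(M+K+n)\cdot\frac3n\big(\bar G+\gamma\|\xi\|_{\infty,2}^2\big).$$
So (8) holds with $A=10(M+K+n)$. It remains to find $M$.

- Always, $|\bar g_i|\le\frac32\lambda u$ and $\|\tilde p\|_1\le m\sqrt n\|\tilde p\|_{\infty,2}$. So $M=9N^2$ works, and then $A\le A_r$.
- Suppose all $r_i=0$ and $\lambda u$ is less than every positive $c_i$. Then $\tilde p_i=0$ when $c_i>0$, and $\bar g_i=\nabla_ih(x)$ otherwise. By (5), $\Sigma\le\|\nabla h(x)\|\|\tilde p\|\le u\sqrt{2Lm}\,\|\tilde p\|_{\infty,2}$. So $M=2\gamma LN$ works.
- Suppose in addition that the last hypothesis of Theorem 2(c) holds. By (9), for small $u$ the projection is inactive at every coordinate with $c_i=0$. Then $\Sigma=0$, and $M=0$ works. $\square$

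**Proof of Theorem 2.** Condition (3) gives $\Gamma\le L_{\max}$. This is immediate for its first term. For the second, $a\le L_{\max}/(10\chi)$ gives $\Gamma^2\le0.96L_{\max}^2$.

Let $V_k=V(x_k)$. Let $A_k$, a function of $x_k$, be one of the constants that Lemma 6 provides at $x_k$. Put $R_k=2A_k/\theta+4T$. The selection rule gives $\mathbb E_kG_{i_k}\ge\theta\bar G/n$. So by (4), (7) and (8),
$$\mathbb E_kV_{k+1}\le V_k-\mathbb E_kG_{i_k}+\gamma\varepsilon_k,\qquad \mathbb E_kG_{i_k}\ge\frac\theta{A_k}V_k-\gamma\varepsilon_k.$$
Bound one half of $\mathbb E_kG_{i_k}$ by the second inequality, and the other half by $G_{i_k}\ge d_k^2/(2\gamma)$. This gives

$$\mathbb E_kV_{k+1}\le\Big(1-\frac1{R_k}\Big)V_k-\frac{\mathbb E_kd_k^2}{4\gamma}+\frac32\gamma\varepsilon_k.\tag{12}$$

Let $\omega_k=\prod_{j<k}(1-1/R_j)^{-1}$. These weights increase, and $\omega_{k+1}$ is $\mathcal F_k$-measurable. Since $R_j\ge4T$, we have $\omega_{k+1}\le\frac43\omega_{k'+1}$. Lemma 5 therefore gives
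$$\mathbb E\,\omega_{k+1}\varepsilon_k\le\frac{4\Gamma^2}{3T}\sum_{j=k'}^{k-1}\mathbb E\,\omega_{j+1}d_j^2.$$
Multiply (12) by $\omega_{k+1}$, take expectations, and sum. Each $j$ lies in at most $T$ windows, and $2\gamma\Gamma^2\le2/(9\gamma)$. Hence, for every $k$,

$$\mathbb E\,\omega_kV_k+\frac1{36\gamma}\sum_{j<k}\mathbb E\,\omega_{j+1}d_j^2\le V_0\le\Delta_0.\tag{13}$$

Taking $A_k=A_q$ proves (a). Taking $A_k=A_r$ and using (9) with Jensen's inequality proves (b).

For (c), inequality (13) with $A_k=A_r$ shows that $\sum_k\mathbb E(V_k+d_k^2)<\infty$. So almost surely $V_k\to0$ and $d_k\to0$. By (9) and the bounded delay, $D(x_k)\to0$ and $\nabla f(\hat x_k)\to g^*$.

Fix $i$ with $c_i>0$. Then $r_i(x_k)\to0$, and from some time on every update of coordinate $i$ sets $r_i$ to zero. After that time $r_i(x_k)$ takes at most one nonzero value, so it is eventually zero. Consequently $V_k=f(x_k)-f^*$ for all large $k$.

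Now let $A_k$ be the constant in (c) whenever the last statement of Lemma 6 applies at $x_k$, and $A_r$ otherwise. Almost surely the first case occurs for all large $k$. By (13), Markov's inequality and the Borel–Cantelli lemma, almost surely $\omega_kV_k\le k^2$ for all large $k$. Taking $k$-th roots proves (c). $\square$

**Proof of Theorem 3.** (a) Choose a set $U$ with one coordinate in each block and $\lambda_{\max}(Q_{UU})=L_B$. Let $\Omega_i=\mathbb R$ for $i\in U$ and $\Omega_i=\{0\}$ otherwise. Then the error bound holds, $f^*=0$, and $\mu=\lambda_{\min}(Q_{UU})$.

Let $x_0$ be the sum of an orthonormal eigenbasis of $Q_{UU}$, and let $\hat x_k=x_{(T+1)\lfloor k/(T+1)\rfloor}$. Only one coordinate in each block can move. So on $U$,
$$\mathbb Ex_{t(T+1)}=(I-\tau Q_{UU})^tx_0,\qquad\tau=\gamma(T+1)/n.$$
Now use $\mathbb Ef(x)\ge\frac\mu2\|\mathbb Ex\|^2$ and $\max\{|1-\tau L_B|,|1-\tau\mu|\}\ge\frac{L_B-\mu}{L_B+\mu}$.

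(b) Take $f=\frac12x_1^2+\frac3{2\kappa}\sum_{i\ge2}x_i^2$ and start from $(0,1,\dots,1)$. The error bound holds with constant $\kappa$. An update of a coordinate $i\ge2$ multiplies it by $1-1/\kappa$. There are at most $k$ such updates, so the arithmetic-geometric mean inequality gives the claim.

(c) Put coordinates 1 and 2 in the same block, and let $\eta=\frac14(2/3)^k$. Take $f=x_1/\eta+\frac12\|x\|^2$ with the single constraint $x_1\ge0$, and start from $\eta e_1+e_2$. Then $S=\{0\}$ and $\Delta_0\le2$. Every projected step of size $1/3$ has length at least $|x_i|/3$, so $\kappa=3$.

During the first $k$ iterations, the step of coordinate 1 has length $\eta$. The step of coordinate 2 has length at least $\frac13(2/3)^k>\eta$. Both statements hold whether steps are scored with size 1 or $1/3$. So coordinate 1 is never chosen, and $f(x_k)\ge1$. $\square$

**Proof of Theorem 4.** The entrywise absolute value $|Q|$ is the kernel matrix. It is obtained from $Q$ by conjugation with a diagonal sign matrix, so it is positive semidefinite and has the same $L_B$. By (6) and Cauchy–Schwarz, $\||Q|w\|_{\infty,2}\le L_B\|w\|_{1,2}$ for all $w$.

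Let round $t$ consist of iterations $tT,\dots,(t+1)T-1$. Let $P_t$ be the sum of the selected scores in round $t$, with $P_{-1}=0$, and let $U_t=V(x_{tT})$. Put
$$z_t=|Q|\sum_j|d_j|e_{i_j},$$
where $j$ ranges over rounds $t-1$ and $t$. Every gradient read in round $t$ differs entrywise by at most $z_t$ from the current gradient, and also from $\nabla f(x_{tT})$.

Each block occurs at most $2\beta$ times in these two rounds, and $d_j^2\le2\gamma G_{i_j}$. Hence
$$\beta\gamma\|z_t\|_{\infty,2}^2\le4\beta^2\gamma^2L_B^2(P_{t-1}+P_t)\le\tfrac14(P_{t-1}+P_t).$$
Summing (7) over round $t$ gives $U_{t+1}\le U_t-P_t+\beta\gamma\|z_t\|_{\infty,2}^2$. So $\Phi_t=U_t+\frac12P_{t-1}$ satisfies
$$\Phi_{t+1}\le\Phi_t-\tfrac14(P_{t-1}+P_t).$$

Form $\hat g$ by taking, for each block, the gradient entries read at its first visit in round $t$. At that visit the block still has its value from $x_{tT}$. The scores computed from $(x_{tT},\hat g)$ are therefore the ones the algorithm used, and $\bar G\le P_t/\theta$. By (8) and $A\ge n$,
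$$\Phi_t\le\Big(\frac{5A}{4\theta n}+\frac12\Big)(P_{t-1}+P_t)\le\frac{2A}{\theta n}(P_{t-1}+P_t).$$
Thus $\Phi_{t+1}\le(1-\theta n/(8A))\Phi_t$, and $\Phi_0\le\Delta_0$. This proves the claim for GS-q. For GS-r it follows from (9). $\square$
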